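# Fact-Checking Removes Hallucinations at One of Four Speeds, and Nothing Lies in Between

Claude

*Autonomous unpublished manuscript*

## Abstract

Undecidability is often given as the reason why fact-checking cannot free a language model from hallucinations. This work determines how much fact-checking can achieve. We give an arbitrary randomized algorithm a document of any length and $k$ lookups in a complete database. For every domain of true statements, the best achievable hallucination rate is one of four things: $0$, $2^{-\Theta(k)}$, $\Theta(1/k)$, or exactly $1/2$. The expected number of lookups needed to remove every hallucination from $m$ claims is $0$, $\Theta(\log m)$, or exactly $m$. In particular, if one lookup can be saved at one document length, then all but logarithmically many can be saved at every length, using the same database. The proof is an amplification procedure that halves a bound on the number of errors at constant cost. It also classifies the rates of distribution-free learning with membership queries.

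## 1 Introduction

### 1.1 Background

Large Language Models (LLMs) make false statements, and a common remedy is to check their output against a trusted source. Banerjee, Agarwal and Singla [1] argue that this remedy must fail even when the source is complete. Their reason is the undecidability of the Halting, Acceptance and Emptiness Problems.

Such a claim needs a budget, since a checker that looks up every statement makes no errors. The question is therefore quantitative: *how many hallucinations survive $k$ lookups?*

### 1.2 Hallucination: What Undecidability Has Shown

Xu, Jain and Kankanhalli [2] prove by diagonalization that computable models must err. Suzuki et al. [3] show that enough training data can make such errors improbable. The work [4] treats retrieval as an oracle that escapes these limits, and Imamura [5] relates hallucination and abstention to computable inseparability. Kalai and Vempala [6] give a statistical lower bound for calibrated models. These works concern whether errors occur, or how they depend on training data. Our subject is how they depend on the checking budget.

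### 1.3 Bounded Queries: Counting the Lookups

The closest earlier work is the theory of bounded queries [7, 8, 9]. It shows that $m$ instances of an undecidable problem need more than $\log_2 m$ queries, and that the Halting Problem meets this bound.

It also shows that if $n$ instances can be answered with $n-1$ queries, then $m$ instances can be answered with $O(\log m)$ queries *to a different oracle*, designed for the purpose. A fact-checker cannot redesign its database. With the original oracle, applying the saving recursively gives only $m^\alpha$ queries for some $\alpha<1$. Our main step reduces this to $O(\log m)$ by using randomness.

### 1.4 Active Learning: Choosing What to Ask

Hanneke and Yang [10] study learners that may request labels only inside a given pool. Error $\varepsilon$ then costs $O(\log(1/\varepsilon))$ labels if the star number of the class is finite, and $\Omega(1/\varepsilon)$ labels otherwise. Kane, Lovett, Moran and Zhang [11] obtain a similar dichotomy for comparisons and other local questions about the pool.

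Our checker may ask about any statement at all. This can be exponentially more powerful, as halfspaces show [12]. It also creates the main difficulty: each auxiliary question is a new claim of unknown truth, and the next question depends on its answer.

### 1.5 Borrowed Ideas

The proof repeats a constant gain, in the spirit of Dinur's gap amplification [13]. It uses the sampling property of independent tuples, familiar from direct product theorems [14]. It recovers from failed rounds by backtracking, as in noisy binary search [15]. Learning from locally excluded patterns appears in computable PAC learning [16].

Assertions 1 and 2 below are applications of known methods. To our knowledge, the amplification in Assertions 3–5 and the resulting classifications are new.

## 2 All Domains Fall into Four Classes

### 2.1 The Cost of Removing Hallucinations

A **claim** is a binary string. A **domain** is a set $A$ of claims, the true ones, and $A(x)\in\{0,1\}$ is the truth value of $x$. A **document** is a finite list of claims, with repetitions allowed.

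A **checker** is a probabilistic Turing machine with oracle $A$. It reads a document, looks up any claims it likes, and outputs a verdict on each claim of the document. A wrong verdict is a **hallucination**. A run that gives no output counts as wrong on every claim.

We impose no time limit, and a checker may run forever if it is given incorrect oracle answers. Any fixed LLM, finite training set or reasoning procedure can be built into it.

Define:

- $e_A(k)$: the infimum, over checkers making at most $k$ lookups, of the supremum over all documents of the expected fraction of wrong verdicts.
- A **sound** checker: one that, with oracle $A$, never outputs a wrong verdict.
- $z_A(m)$: the infimum, over sound checkers that answer with probability 1, of the supremum over documents of length $m$ of the expected number of lookups.

> **Theorem 1.** Every domain $A$ belongs to exactly one of the following classes. The bounds hold for all $k\ge0$, with $c,C>0$ depending on $A$.
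>
> **I.** $A$ is decidable, and $e_A(k)=0$.
>
> **II.** $\ 2^{-k}/6\le e_A(k)\le C\,2^{-ck}$.
>
> **III.** $\ \dfrac1{4800(k+1)}\le e_A(k)\le \dfrac{C}{k+1}$.
>
> **IV.** $\ e_A(k)=1/2$.
>
> Each upper bound is achieved by a single algorithm that takes $k$ as an input. All four classes are nonempty.

> **Theorem 2.** For every domain $A$, exactly one of the following holds:
>
> - $A$ is decidable, and $z_A(m)=0$ for every $m$.
> - $z_A(m)=\Theta(\log m)$, and a single checker achieves the upper bound.
> - $z_A(m)=m$ for every $m$.

### 2.2 Some Preliminaries

#### 2.2.1 Checkers of fixed size

An **$(n,q)$-checker** makes at most $q$ lookups, whatever answers it receives. On every document of length $n$, it gets all verdicts right with probability at least $2/3$.

Markov's inequality gives two ways to obtain one:

$$e_A(q)<\frac1{3n}\ \Longrightarrow\ \text{an }(n,q)\text{-checker exists}, \tag{2.1}$$

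$$z_A(n)<z\ \Longrightarrow\ \text{a sound }(n,\lfloor 3z\rfloor)\text{-checker exists}. \tag{2.2}$$

For (2.2), stop without output when the budget would be exceeded. By padding, an $(n,q)$-checker also handles shorter documents.

#### 2.2.2 Published results that we use

**(P1) Nonspeedup Theorem [7, 9].** Fix $n\ge1$. Suppose an algorithm, given any $n$ claims, enumerates at most $n$ vectors, one of which is their truth vector. Then $A$ is decidable.

**(P2) Sauer's Lemma (see [17]).** A class of VC dimension at most $d$ has at most $(u+1)^d$ restrictions to $u$ points.

**(P3) The $\varepsilon$-net Theorem [17].** Suppose a countable family of events cuts out at most $\Pi(N)$ subsets from any $N$ points. For $N\ge8/\varepsilon$, the probability that $N$ independent samples all miss some member of measure greater than $\varepsilon$ is at most $2\Pi(2N)2^{-\varepsilon N/2}$.

**(P4) Majority of three [18].** Let the target belong to a class of VC dimension at most $d$. Fix a rule that returns a member of the class consistent with its sample, and run it on three independent samples of size $N$. The majority vote has expected error $O(d/N)$, with an absolute constant.

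## 3 No Other Speed Is Possible: Claims and Proofs

### 3.1 Any Useful Checker Rules Out Patterns

**A checker that beats guessing restricts which combinations of claims can be true.**

Call $A$ **$d$-listable** if an algorithm with no oracle, given any $d$ claims, enumerates fewer than $2^d$ vectors, including their truth vector. The algorithm need not announce that its list is complete.

> **Assertion 1.**
>
> (a) An $(n,q)$-checker yields an algorithm that, given $n$ claims, enumerates fewer than $2^{q+1}$ vectors, including their truth vector.
>
> (b) If $e_A(k)<1/2$ for some $k$, then $A$ is $d$-listable for some $d$.

#### 3.1.1 Proof

**(a)** For $\sigma\in\{0,1\}^q$, simulate the checker with its successive lookups answered by the bits of $\sigma$. Let $W(b)$ be the sum, over $\sigma$, of the probability that the output is $b$.

The number $W(b)$ can be approximated from below, and $\sum_bW(b)\le2^q$. The truth vector has $W\ge2/3$. Enumerate the vectors with $W(b)>1/2$.

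**(b)** Choose a rational $\gamma\in(0,1/2)$ and a checker with $k$ lookups and error at most $1/2-\gamma$. On $d$ claims, let $W(b)$ be the sum, over $\sigma\in\{0,1\}^k$, of the probability of an output within Hamming distance $(1-\gamma)d/2$ of $b$.

Markov's inequality gives $W\ge\gamma$ for the truth vector. Hoeffding's bound on the size of a Hamming ball gives

$$\sum_bW(b)\le2^k\,2^d e^{-\gamma^2d/2}.$$

Enumerate the vectors with $W(b)>\gamma/2$. For large $d$ there are fewer than $2^d$ of them. ∎

### 3.2 Spot Checks Give a Ceiling, and Undecidability Gives a Floor

**In an undecidable domain where checking helps at all, the rate lies between exponential and $1/k$.**

Suppose $A$ is $d$-listable. Call a Boolean function $h$ on a finite set of claims **admissible** if, for every list of $d$ claims from that set, the vector of values of $h$ is eventually enumerated. The definition gives four facts:

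- Admissible functions can be enumerated.
- Finite restrictions of $A$ are admissible.
- Restrictions of admissible functions are admissible.
- The admissible functions on a fixed set have VC dimension less than $d$.

> **Assertion 2.**
>
> (a) If $A$ is $d$-listable, then $e_A(k)=O(d/(k+1))$.
>
> (b) If $A$ is undecidable, then $e_A(k)\ge2^{-k}/6$ and $z_A(m)\ge(\log_2m-1)/3$.

#### 3.2.1 Proof

**(a)** Look up $\lfloor k/3\rfloor$ independent, uniformly chosen entries of the document. Enumerate the admissible functions on the claims of the document, and take the first that agrees with the answers. This search ends, because $A$ supplies such a function. Do this three times, take the majority, and apply (P4). For $k<3$ the bound is trivial.

**(b)** By Assertion 1(a) and (P1), every $(n,q)$-checker for an undecidable domain satisfies $2^{q+1}>n$. The first bound follows from (2.1) with $n=2^{k+1}$. The second follows from (2.2). ∎

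### 3.3 A Checker's Lookups Can Be Predicted

**A constant number of lookups lets us simulate most runs of a checker.**

In Sections 3.3–3.5 we assume that an $(n,q)$-checker $M$ exists with

$$n=g(q+1),\qquad g=1600. \tag{3.1}$$

By Assertion 1(a), $A$ is $d$-listable with $d=n$. Fix the constants

$$\rho=\frac1{300},\qquad \eta=\frac{\rho^2}8,\qquad \varepsilon=\frac\eta3 .$$

Write $M^h(\bar x;r)$ for the run on document $\bar x$ with random bits $r$, in which lookups are answered by $h$.

> **Assertion 3.** There are a constant $K$ and a procedure PREDICT with the following properties. Its input is a finitely supported rational distribution $\nu$ on documents of length $n$. It makes at most $K$ lookups and halts with probability 1. It returns an integer $s$ and a Boolean function $h$ on the claims of length at most $s$, which include all claims occurring in the support of $\nu$.
>
> (a) For every $\bar x$ in the support, $M^h(\bar x;r)$ outputs $h(\bar x)$ within $s$ steps for more than $3/5$ of the seeds $r\in\{0,1\}^s$.
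>
> (b) With probability at least $0.99$, the result is **accurate**, meaning that
> $$\Pr_{\bar x\sim\nu,\;r}\big[h\text{ is wrong on an entry of }\bar x\text{, or on a lookup of }M^h(\bar x;r)\text{ within }s\text{ steps}\big]\le\varepsilon .$$

Part (a) holds even when the result is not accurate.

#### 3.3.1 Proof

**Construction.** A *candidate* is a pair $(h,s)$ of the stated form in which $h$ is admissible and (a) holds. Candidates can be enumerated. Since $\nu$ has finite support and $2/3>3/5$, the restriction of $A$ gives a candidate for every large $s$.

Draw $N$ independent *tasks* $(\bar x,r)$, where $\bar x\sim\nu$ and $r$ is an infinite random sequence generated as needed. Look up all entries of their documents.

Now examine the candidates in turn. For a candidate $(h,s)$, advance each of the $N$ real runs $M^A(\bar x;r)$ to step $s$, unless it has already got that far or stopped. Accept the candidate if $h$ agrees with $A$ on all the sampled entries and on all lookups made in the first $s$ steps of these runs.

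Some candidate is eventually accepted. The runs are never restarted, so there are at most $K=(n+q)N$ lookups.

**Accuracy.** Let $B_{h,s}$ be the set of tasks on which $h$ is wrong about an entry, or about a lookup made by $M^A$ within $s$ steps. The runs of $M^h$ and $M^A$ coincide up to the first lookup on which $h$ is wrong. Hence $B_{h,s}$ is exactly the event in (b). For the accepted candidate it contains no sampled task.

Any $N$ tasks involve at most $u=(n+q)N$ entries and real lookups. Order them by the step at which they occur, placing entries at step 0. The value of $s$ selects one of at most $u+1$ initial segments. On that segment $h$ has at most $(u+1)^d$ possible restrictions, by (P2).

The sets $B_{h,s}$ therefore cut out at most $(u+1)^{d+1}$ subsets of the tasks. By (P3), a value of $N$ depending only on $n$ and $q$ gives (b). ∎

### 3.4 One Round Halves the Error Bound

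**Rare errors can be made twice as visible at constant cost.**

Fix a document $x_1,\dots,x_m$. A **packet** is a list of at most $q+1$ claims, each with a verdict. It is *false* if one of these verdicts is wrong.

We will maintain a random packet that is unlikely to be false, although every remaining error in the document tends to make it false. Each round uses $M$ to compress $g$ independent packets into one. Packets that we come to doubt are discarded, and the few entries of the document that relied on them are treated afresh.

#### 3.4.1 States

Let $\Lambda_j=2^{1-j}m$. A **state of level $j$** consists of:

- A finite probability space $\Omega$ with positive rational weights, each point of which carries a packet.
- Verdicts $y_1,\dots,y_m$ on the document.
- Sets $U_1,\dots,U_m\subseteq\Omega$. We think of $U_i$ as the packets that vouch for $y_i$.
- A coordinatewise monotone map $S:[0,\infty)^\Omega\to[0,\infty)^m$ with $S(0)=0$, given by a finite piecewise linear formula with rational coefficients. It converts doubt about packets into doubt about verdicts.

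Let $F\subseteq\Omega$ be the set of points whose packets are false. The algorithm does not know $F$. Write $\|\cdot\|$ for the $L^2$ norm of a probability space and $|\cdot|$ for the Euclidean norm on $\mathbb R^m$. A state must satisfy:

**(S1)** $|S(f)-S(f')|^2\le\Lambda_j\|f-f'\|^2$ whenever $\|f\|,\|f'\|\le\rho$.

**(S2)** If $y_i$ is wrong, then $S(1_F)_i\ge1$.

**(S3)** $S(1_{U_i})_i\ge1$ for every $i$.

**(S4)** If $M$ is sound and $y_i$ is wrong, then $U_i\subseteq F$.

A state is **good** if $\Pr(F)\le\eta$, and **bad** otherwise. In a good state, (S1) and (S2) give

$$\#\{i:y_i\text{ is wrong}\}\le|S(1_F)|^2\le\eta\Lambda_j. \tag{3.2}$$

> **Assertion 4.** There are procedures START and STEP, each using the database only through at most two calls to PREDICT. START returns a state of level 1. STEP takes a state of level $j$, and either aborts or returns a state of level $j+1$. If the calls made by a procedure are all accurate, then:
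>
> (a) any state it returns is good;
>
> (b) in the case of STEP, it does not abort on a good state.

#### 3.4.2 Construction

**START.** Call PREDICT on the document $(x_i,\dots,x_i)$, with $i$ uniform in $\{1,\dots,m\}$. Put $y_i=h(x_i)$. Let $\Omega=\{1,\dots,m\}$ be uniform, with packet $(x_i,y_i)$ at the point $i$. Put $U_i=\{i\}$ and $S(f)=f$.

Conditions (S1)–(S4) hold, and the state is good if the call was accurate.

**STEP.**

1. For $\bar\omega=(\omega_1,\dots,\omega_g)\in\Omega^g$, let $\bar x(\bar\omega)$ list the claims in these packets, padded to length $n$ with a fixed claim. Call PREDICT on the distribution of $\bar x(\bar\omega)$ for independent $\omega_1,\dots,\omega_g$. Let $(h,s)$ be the result.

2. Let $E\subseteq\Omega$ be the set of points whose packets disagree with $h$ somewhere. **Abort** if $\Pr(E)>2\eta$.

3. Let $T=\{i:S(1_E)_i>1/2\}$. If $T$ is nonempty, call PREDICT on $(x_i,\dots,x_i)$ with $i$ uniform in $T$. For $i\in T$, let $y'_i$ be the value that this call predicts for $x_i$. For $i\notin T$, keep $y'_i=y_i$.

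4. Define $\Omega'$ by the following experiment:
   - Draw $\omega_1,\dots,\omega_g$ independently from $\Omega$ conditioned on $E^c$.
   - Draw $r$ uniformly among the seeds in $\{0,1\}^s$ for which $M^h(\bar x(\bar\omega);r)$ outputs $h(\bar x(\bar\omega))$ within $s$ steps.
   - Independently, draw $\tau$ uniformly from $T$.

   The packet at $(\bar\omega,r,\tau)$ consists of the lookups of that run, with their values under $h$, together with $(x_\tau,y'_\tau)$. If $T$ is empty, omit $\tau$ and this last pair.

5. For a real function $f$ on $\Omega'$ and $\omega\in E^c$, put
$$Pf(\omega)=\frac1g\sum_{a=1}^g\mathbb E[f\mid\omega_a=\omega],\qquad Gf(\omega)=\max\{5Pf(\omega)-1,\,0\}.$$
Put $Gf=0$ on $E$. For $i\notin T$, define
$$S'(f)_i=2\big(S(1_E+Gf)_i-S(1_E)_i\big),\qquad U'_i=\{\omega_a\in U_i\text{ for some }a\}.$$
For $i\in T$, define
$$S'(f)_i=\mathbb E[f\mid\tau=i],\qquad U'_i=\{\tau=i\}.$$

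All these objects are finite and are computed without further lookups. On nonnegative functions, $S'$ is nonnegative and monotone, and $S'(0)=0$.

#### 3.4.3 Proof

Assume that STEP does not abort, so that $\|1_E\|\le\sqrt{2\eta}=\rho/2$. We first verify (S1)–(S4) without assuming accuracy.

**The map $G$ is a contraction.** Give $E^c$ its conditional measure. Let $v$ be a real function on $\Omega'$, and let $\varphi$ be a function on $E^c$ with mean zero. The $\omega_a$ are independent, so

$$\langle\varphi,Pv\rangle=\mathbb E\Big[v\cdot\frac1g\sum_a\varphi(\omega_a)\Big]\le\frac{\|v\|\,\|\varphi\|}{\sqrt g}.$$

Since $Pv$ has mean $\mathbb Ev$, this gives $\|Pv-\mathbb Ev\|\le\|v\|/\sqrt g$. Jensen's inequality also gives $\|Pv\|\le\|v\|$.

Let $\|f\|,\|f'\|\le\rho$ and put $v=f-f'$. Both $Gf$ and $Gf'$ vanish outside

$$W=\{Pf>1/5\}\cup\{Pf'>1/5\}.$$

By Markov's inequality applied to the squares, $W$ has measure at most $50\rho^2$. Splitting $Pv$ into its mean and the remainder, we obtain

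$$\|Gf-Gf'\|\le5\|1_WPv\|\le5\Big(\sqrt{50}\,\rho+\frac1{40}\Big)\|v\|\le\frac14\|f-f'\|. \tag{3.3}$$

Returning to the measure of $\Omega$ can only decrease the left side.

**Condition (S1).** Taking $f'=0$ in (3.3) gives $\|1_E+Gf\|\le\rho/2+\rho/4<\rho$. The same holds for $f'$, so the old condition (S1) applies. The coordinates outside $T$ therefore contribute at most

$$4\Lambda_j\|Gf-Gf'\|^2\le\tfrac14\Lambda_j\|f-f'\|^2$$

to $|S'(f)-S'(f')|^2$.

By Jensen's inequality, the coordinates in $T$ contribute at most $\#T\cdot\|f-f'\|^2$. Moreover,

$$\#T\le4|S(1_E)|^2\le4\Lambda_j\|1_E\|^2\le\rho^2\Lambda_j.$$

The total coefficient is at most $(1/4+\rho^2)\Lambda_j\le\Lambda_{j+1}$.

**False packets stay visible.** Let $F'$ be the set of points of $\Omega'$ with false packets. Fix $\bar\omega\in(E^c)^g$ with some $\omega_a\in F$. The packet at $\omega_a$ agrees with $h$, so $h(\bar x(\bar\omega))$ is not the truth vector.

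Suppose that a seed allowed in step 4 gives a run whose lookups are all answered correctly by $h$. Then $M^A$ outputs this same wrong vector on that seed. At most $1/3$ of all seeds can do so, while more than $3/5$ are allowed. Hence

$$\Pr(F'\mid\bar\omega)\ge1-\frac{1/3}{3/5}>\frac25. \tag{3.4}$$

If $M$ is sound, no seed can do so, and this probability equals 1.

**Conditions (S2)–(S4).** First let $i\in T$. If $y'_i$ is wrong, then $\{\tau=i\}\subseteq F'$. All three conditions now follow from the definitions.

Next let $i\notin T$. Suppose that sets $V\subseteq\Omega$ and $V'\subseteq\Omega'$ satisfy $\Pr(V'\mid\bar\omega)\ge2/5$ whenever some $\omega_a$ lies in $V$. Then $G1_{V'}\ge1$ on $V\setminus E$, so $1_E+G1_{V'}\ge1_V$. By monotonicity,

$$S(1_V)_i\ge1\ \Longrightarrow\ S'(1_{V'})_i\ge2\big(1-\tfrac12\big)=1.$$

Taking $(V,V')=(F,F')$, as (3.4) permits, proves (S2). Taking $(V,V')=(U_i,U'_i)$ proves (S3). The sound case of (3.4) proves (S4).

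**Part (a).** Compare the distribution of $(\bar\omega,r)$ in $\Omega'$ with that of $g$ unconditioned packets and a uniform seed. Its density is at most

$$\tfrac53(1-2\eta)^{-g}<2,$$

because $2\eta g=1/225$. If the calls are accurate, the simulated lookups contain a wrong value with probability at most $2\varepsilon$, and $y'_\tau$ is wrong with probability at most $\varepsilon$. Thus $\Pr(F')\le3\varepsilon=\eta$. This argument does not require the old state to be good.

**Part (b).** At each point of $E$, either the packet is false or $h$ is wrong on one of its claims. If the old state is good and the first call is accurate, then $\Pr(E)\le\eta+\varepsilon\le2\eta$. So STEP does not abort. ∎

### 3.5 One Saving Becomes an Exponential Saving

**Failed rounds can be absorbed without making each round more expensive.**

> **Assertion 5.** Assume (3.1).
>
> (a) For every integer $t\ge1$, a checker with $20Kt$ lookups has expected error fraction at most $2e^{-t/8}$ on every document.
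>
> (b) If $M$ is sound, then a sound checker answers every document of length $m\ge2$ with probability 1, using $O(\log m)$ lookups in expectation.

#### 3.5.1 Proof

**The stack.** Keep a stack of states, initially empty, and perform $10t$ rounds:

- If the stack is empty, push the result of START.
- Otherwise, apply STEP to the top state. Push the result, or pop the top state if STEP aborts.

The state at height $j$ has level $j$. At most $20Kt$ lookups are made.

Call a round *lucky* if all its calls to PREDICT are accurate. Given the past, this has probability at least $0.98$. The number of unlucky rounds is therefore stochastically dominated by a binomial variable with parameters $10t$ and $0.02$. By Hoeffding's inequality, it is at most $t$ except with probability $e^{-t/8}$.

Let $\Phi$ be the number of good states on the stack minus the number of bad ones. By Assertion 4, a lucky round pushes a good state or pops a bad one, so it raises $\Phi$ by 1. An unlucky round lowers $\Phi$ by at most 1. Only unlucky rounds create bad states. Hence, with probability at least $1-e^{-t/8}$,

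$$\text{the final stack has height at least }8t\text{ and contains at most }t\text{ bad states.} \tag{3.5}$$

**Part (a).** For each entry of the document, output the majority verdict of the $2t+1$ states at levels $6t,\dots,8t$. If the stack is too short, output arbitrary verdicts.

Under (3.5), a wrong majority includes a wrong verdict from a good state. By (3.2), the number of wrong majorities is at most

$$\sum_{j\ge6t}\eta\Lambda_j\le2^{-6t}m.$$

The expected error fraction is thus at most $e^{-t/8}+2^{-6t}\le2e^{-t/8}$.

**Part (b).** Put $t=8+\lceil\log_2m\rceil$. One *attempt* runs as follows:

1. Build the stack. If its height is below $8t$, the attempt fails.
2. Choose a uniformly random state among levels $6t,\dots,8t$.
3. Draw $\lceil2\rho^{-2}\ln(4m)\rceil$ independent points of its space $\Omega$, and look up all claims in their packets.
4. If every $U_i$ contains a drawn point whose packet is not false, output $y_1,\dots,y_m$. Otherwise the attempt fails.

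By (S4), any output is correct. This holds whether or not the chosen state is good.

At these levels $\Lambda_j<1$. If $\Pr(U_i)\le\rho^2$, then (S1) and (S3) would give $1\le\Lambda_j\rho^2<1$. So $\Pr(U_i)>\rho^2$ for every $i$. In a good state it follows that $\Pr(U_i\setminus F)\ge\rho^2/2$. A union bound then shows that step 4 succeeds with probability at least $3/4$.

An attempt therefore succeeds with probability at least $(1-e^{-1})\cdot\frac12\cdot\frac34>\frac15$. It makes $O(\log m)$ lookups. Repeat until an attempt succeeds. ∎

### 3.6 The Classification Is Complete

#### 3.6.1 Proof of Theorem 1

A decidable domain needs no lookups, so let $A$ be undecidable.

Guessing gives $e_A(k)\le1/2$. If equality holds for every $k$, then $A$ is in class IV. Otherwise, Assertions 1(b) and 2(a) give $e_A(k)\le C/(k+1)$.

If also $e_A(k)\ge1/(4800(k+1))$ for every $k$, then $A$ is in class III.

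In the remaining case this last inequality fails at some $k=q$. By (2.1), a checker satisfying (3.1) exists. Assertion 5(a), with $t=\lfloor k/(20K)\rfloor$, gives the upper bound of class II, after enlarging $C$ to cover $k<20K$. Assertion 2(b) gives the lower bound.

The four sets of bounds are mutually exclusive. Section 4 gives examples in classes II, III and IV. ∎

#### 3.6.2 Proof of Theorem 2

We always have $z_A(m)\le m$. Suppose that $A$ is undecidable and $z_A(n_0)<n_0$ for some $n_0$. We first show that

$$\lambda:=\inf_m\frac{z_A(m)}m=0.$$

Take a sound checker that answers documents of length $n_0$ at worst-case expected cost below $n_0$. Modify it so that, if it has not finished within $R_0$ lookups and asks for another, it looks up the whole document instead. By Markov's inequality this adds at most $n_0^2/R_0$ to the expected cost. For large $R_0$ we obtain a checker $C_0$ with expected cost at most $\theta n_0$ for some $\theta<1$. It never makes more than $R=R_0+n_0$ lookups.

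Fix $\lambda'>\lambda$. For some $b$, a sound checker answers $b$ claims at expected cost at most $\lambda'b$. Used on blocks, it answers any $u$ claims at expected cost at most $\lambda'(u+b)$.

Given $Nn_0$ claims, run $N$ copies of $C_0$ side by side for $R$ rounds. In each round, answer all pending lookups with the block checker. These answers are always correct, so the copies request at most $\theta Nn_0$ answers in expectation. Hence

$$z_A(Nn_0)\le\lambda'(\theta Nn_0+Rb).$$

Let $N\to\infty$ and then $\lambda'\downarrow\lambda$. This gives $\lambda\le\theta\lambda$, so $\lambda=0$.

There is therefore an $n_1$ with $z_A(n_1)<n_1/9600$. By passing to a multiple, we may take $n_1\ge3200$. Then (2.2) gives a sound $(n_1,q)$-checker with $q=\lfloor n_1/3200\rfloor$. Since $1600(q+1)\le n_1$, padding gives a sound checker satisfying (3.1).

Assertion 5(b) now gives $z_A(m)=O(\log m)$. Assertion 2(b) gives the matching lower bound. ∎

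## 4 Illustration

### 4.1 The Halting Problem Is in Class II

We recall the argument of [7]. Given $m$ programs, the statement "at least $j$ of them halt" is itself a halting claim. Binary search finds the number that halt with $\lceil\log_2(m+1)\rceil$ lookups. Running the programs until that many have halted then settles every claim.

The same argument applies to Acceptance and, after negation, to Emptiness.

In [1], retrieval and intent classification are both represented by claims of the form "machine $Q$ accepts $w$ and nothing else". Such a claim is determined by two halting claims. Conversely, every halting claim can be written in this form.

All these domains therefore lie in class II, with $z_A(m)=\Theta(\log m)$.

### 4.2 Three Claims Can Settle a Domain

Suppose $A$ is computably enumerable, and that from any two claims we can compute a claim equivalent to their disjunction. The counting questions of Section 4.1 need not be available. Consider two plans for a document with three entries, of which $u$ are true.

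- **Plan 1.** Look up the disjunction of the unsettled entries. If it is false, they are all false. Otherwise enumerate $A$ until one of them appears, settle it, and repeat. This costs at most $\min(u+1,3)$ lookups.
- **Plan 2.** Look up a random entry. If it is true, enumerate $A$ until it appears, and settle every entry that has appeared by then. Look up the rest. This costs at most 3 lookups. If $u\ge2$, it saves one with probability at least $1/3$.

Choosing between the plans by a fair coin gives $z_A(3)\le17/6$. By Theorem 2, $z_A(m)=O(\log m)$.

**Randomness can be indispensable here.** Let claims encode finite sets of integers, and call a claim true if it meets a set $B$. We enumerate $B$ by a finite injury construction so that every deterministic checker needs $m$ lookups for $m$ claims.

Order all pairs consisting of a deterministic machine and a length $m\ge1$. The strategy for a pair reserves $m$ fresh integers and simulates the machine on their singletons, allowing $m-1$ lookups.

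- If a queried set contains one of its reserved integers, the strategy puts one such integer into $B$ and answers yes.
- It answers other lookups from the current $B$.
- If the machine gives its output, some reserved integer is still outside $B$. Adding that integer changes no answer, so the strategy adds it or leaves it out to make the verdict wrong.

After each of these actions, all later strategies restart with integers larger than any seen so far. A strategy acts at most $m$ times after its last restart. By induction, each strategy is restarted finitely often, its final simulation is correct, and its machine fails.

### 4.3 Some Enumerable Domains Are in Class III

Every computably enumerable domain is 2-listable: on two claims, the successive approximations to the truth vector take at most three values. So no such domain is in class IV. We adapt the standard construction of terse sets [7] to obtain one with no $(4q,q)$-checker for any $q\ge1$. By (2.1), it cannot be in class I or II.

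Order all pairs consisting of a probabilistic machine and a budget $q\ge1$, and cut the machine off at $q$ lookups. The strategy for a pair reserves $4q$ fresh claims outside $A$. It waits for a stage $s$ at which the machine, using the current $A$, declares them all false within $s$ steps with probability greater than $3/5$.

At such a stage, some reserved claim is looked up within $s$ steps with probability at most $1/4$. The strategy puts that claim into $A$. It restarts all later strategies with claims longer than $s$, and does not act again unless it is itself restarted.

By induction, every strategy is restarted finitely often. Consider one after its last restart.

- If it never acts, all its claims are false and the machine succeeds with probability at most $3/5$.
- If it acts, the machine is wrong with probability greater than $3/5-1/4>1/3$.

In both cases the machine is not a $(4q,q)$-checker.

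### 4.4 "This Program Stops on Every Prompt" Is in Class IV

Let $A$ be the set of programs that halt on all inputs, and suppose it is $d$-listable. We use a standard diagonal argument.

By the Recursion Theorem, there are programs $Q_1,\dots,Q_d$ that run the listing algorithm on $(Q_1,\dots,Q_d)$. On input $s$, program $Q_a$ searches for a stage after $s$ at which the lexicographically first unlisted vector has $a$-th bit 1. It halts if it finds one.

The first unlisted vector eventually settles at some $b$. Then $Q_a$ halts on all inputs exactly when $b_a=1$. So the truth vector is never listed, a contradiction.

By Assertion 1(b), $e_A(k)=1/2$ for every $k$. The same holds for any domain into which these claims can be computably translated, including true arithmetic.

## 5 Concluding Remarks

### 5.1 The Classification Does Not Depend on Turing Machines

The proofs of both classifications, including (P1), remain valid when all algorithms have free access to an additional oracle. Decidability is then understood relative to that oracle.

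There is also a version with no computability requirement. Let $H$ be a nonempty class of Boolean functions on a countable set. A learner is given a finite pool and may make $k$ membership queries anywhere in the set. Let $e_H(k)$ be its minimax expected error fraction, over all pools and all targets in $H$.

> **Corollary.** If $H$ is finite, then $e_H(k)=0$ for large $k$. Otherwise $e_H(k)$ is $2^{-\Theta(k)}$, or $\Theta(1/k)$, or identically $1/2$.

**Proof.** If $H$ is finite, then $|H|-1$ queries identify the target.

In general, a randomized learner assigns to each pool a distribution on countably many finite decision trees. It can therefore be run relative to a suitable oracle. The constructions in Assertions 1, 2(a) and 3–5 use the target only through lookups, and their constants depend only on the given learner. They thus work for all targets in $H$ at once.

It remains to replace (P1). An infinite class realizes at least $n+1$ vectors on some $n$ points, because any $n+1$ distinct functions are separated by $n$ points. The proof of Theorem 1 now applies. ∎

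### 5.2 The Verdict

The fact-checking claim of [1] is correct in a precise sense. In an undecidable domain, no fixed budget removes all hallucinations from documents of every length.

Undecidability alone, however, says little about how many remain. The problems used in [1] belong to the mildest undecidable class, where the rate falls exponentially with the budget. In class III, no checker improves on random spot checks by more than a constant factor. In class IV, no fixed budget improves on guessing. There are no other cases.

### 5.3 Future Work

Our theorems count lookups on worst-case documents. The constants are large and the running time is unrestricted, so the amplification is not a practical checker. We leave the following questions open.

5.3.1. Does Theorem 2 have an analogue for deterministic checkers? Section 4.2 shows that the classes would have different members.

5.3.2. Does every domain in class II have a sound checker of logarithmic cost?

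5.3.3. Which rates are possible when the database is noisy, or the checker must run in polynomial time?
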